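\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\ind}{{\mathbb I}}
\newcommand{\head}[1]{\bigskip\noindent{\it #1}\par\smallskip}
\newenvironment{proof}{\noindent{\sc Proof}: }{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\large\bf The value of the sensor positions\\ in a distance-based model of manifold estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\small The boundary measure of a compact set $S\subset\R^d$ with polynomial volume can be estimated from the distances to $S$ of $n$ points drawn uniformly on a band around it. Berrendero, Cholaquidis, Cuevas and Fraiman obtained the rate $n^{-1/2}$ in this model. We ask what is gained if the positions of the points are recorded as well.

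The minimax rate turns out to be $n^{-1/2-2/(d-1)}$, that is, $n^{-5/2}$ in the plane and $n^{-3/2}$ in space. The upper bound requires no smoothness of $S$ and comes with uniformly valid confidence intervals. The lower bound holds already for smooth convex bodies, even if the positions can be chosen sequentially. For the volume of an $m$-dimensional manifold the minimax rate is $n^{-1/2-2/m}$, whatever the ambient dimension. We also study the role of uniformity: if a fixed fraction of the positions comes from an arbitrary distribution, the minimax rate for the boundary measure becomes $(n\log n)^{-2/(d-1)}$.}

\medskip
\noindent{\footnotesize{\bf AMS 2020 Subject Classification}: 62G05, 62C20, 65C05, 28A75.}

\noindent{\footnotesize{\bf Key words and phrases}: Boundary measure; distance function; polynomial volume; minimax rates; remote sensing.}

\section{Introduction}

\head{Some background: boundary measures from distance data}

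Let $S$ be a non-empty compact subset of $\R^d$, $d\geq2$, and let $\delta(x)=\min_{p\in S}|x-p|$. Write $\mu$ for Lebesgue measure, $B(x,r)$ for a closed ball and $\omega_k$ for the volume of the unit ball of $\R^k$. The set $S$ has {\it polynomial volume} if, in a suitable unit of length, the function $V(r)=\mu\{\delta\leq r\}$ satisfies
\begin{equation}\label{pv}
V(r)=\mu(S)+\theta_1r+\cdots+\theta_dr^d,\qquad 0\leq r\leq1.
\end{equation}
The coefficient $\theta_1=L_0$ is the boundary measure (outer Minkowski content) of $S$.

By Federer (1959), formula (\ref{pv}) holds if $S$ has {\it reach} at least 1, which means that every $x$ with $\delta(x)<1$ has a unique nearest point in $S$. In that case the $\theta_j$ are total curvatures and $\theta_d/\omega_d$ is the Euler characteristic. If $S$ is moreover an $m$-dimensional manifold, its volume ${\mathcal H}^m(S)$ equals $\theta_{d-m}/\omega_{d-m}$. Many sets of reach zero also satisfy (\ref{pv}); see Heveling {\it et al.} (2004) and Cholaquidis (2026).

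Berrendero {\it et al.} (2014) turned (\ref{pv}) into a model for remote sensing. Points $X_1,\ldots,X_n$ are drawn uniformly on the band
$$W=\{x:0<\delta(x)\leq R\},$$
and only the distances $D_i=\delta(X_i)$ are kept. For $d=2,3$, assuming $\theta_d=\omega_d$, they obtain asymptotically normal estimators of $L_0$ with rate $n^{-1/2}$. They also find that the planar moment estimator has infinite expectation and that large samples are needed.

Later statistical work on polynomial volume has used points drawn inside $S$; see Cuevas and Pateiro-L\'opez (2018) and Cholaquidis {\it et al.} (2023). The latter authors estimate the $\theta_j$ of a solid set at rate $(\log n/n)^{1/d}$.

\head{The question. Uniform and contaminated positions}

A sensor often knows where it is. When the method is used as a Monte Carlo algorithm, as Berrendero {\it et al.} suggest, the $X_i$ are always known. So we ask: {\it how well can $L_0$ be estimated from the pairs $(X_i,D_i)$?}

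We take $R\geq1$ and consider two models for the iid positions $X_i$. In the {\it uniform model} their law is ${\rm Unif}(W)$. In the {\it contaminated model} it is
$$(1-\varepsilon)\,{\rm Unif}(W)+\varepsilon Q,$$
where $\varepsilon\in(0,1)$ is fixed and $Q$ is an arbitrary unknown distribution on $\R^d$. The second model addresses the question of robustness raised at the end of Berrendero {\it et al.} (2014). In both models the distances are exact. The optimal rates for $L_0$ are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
 & distances only ($\theta_d=\omega_d$) & distances and positions\\ \hline
uniform model & $n^{-1/2}$ & $n^{-1/2-2/(d-1)}$\\
contaminated model & no consistent estimator & $(n\log n)^{-2/(d-1)}$\\ \hline
\end{tabular}
\end{center}

The last column is proved in this paper, with no assumption on $\theta_d$. Its first entry, which is our main result, may be compared with the general theory of numerical integration. We will write $L_0$ as the integral of a Lipschitz function of $d$ variables. For such integrands the best rate obtainable from $n$ random evaluations is $n^{-1/2-1/d}$, and for $C^2$ integrands it is $n^{-1/2-2/d}$; see Bakhvalov (1959) and, for iid nodes, Leluc {\it et al.} (2023). Our rate is faster than both. Away from $S$, the distance function of {\it any} compact set is as easy to integrate as a $C^2$ function of $d-1$ variables.

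Several of our tools are borrowed. The envelope in Section 2 is a local form of McShane's (1934) extension. Correcting an approximation with fresh sample points is the classical control variate device, used in set estimation by Arias-Castro {\it et al.} (2019). That each pair $(X_i,D_i)$ defines an empty ball touching $S$ is exploited for surface reconstruction and interpolation in computer graphics; see Sell\'an {\it et al.} (2023), Chen {\it et al.} (2026) and, for the power diagram of these balls, Kohlbrenner and Alexa (2025). We are not aware of minimax results for such data. Finally, the use of Chebyshev polynomials and moment matching in the contaminated model is adapted from the work of Wu and Yang (2019) on support size estimation.

\head{The organization of the paper}

Section 2 contains the geometric lemma behind the exponent $2/(d-1)$. Section 3 deals with the uniform model, first for arbitrary sets and then for manifolds. The contaminated model is treated in Section 4. The lower bounds are proved in Section 5, and Section 6 collects some comments.

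\section{Some geometric preliminaries. The upper envelope}

Let ${\mathcal C}(A)$ be the class of non-empty compact sets with $\mu(W)\leq A$. For $1\leq m\leq d-1$, let ${\mathcal M}_m(A)$ consist of the $m$-dimensional $C^2$ submanifolds in ${\mathcal C}(A)$ that have no boundary and reach at least 1. Since $\delta$ is 1-Lipschitz and takes every non-negative value,
\begin{equation}\label{ball}
\{\alpha\leq\delta\leq\alpha+2\eta\}\ \mbox{ contains a ball of radius }\eta,\qquad\alpha\geq0,\ \eta>0.
\end{equation}
In the same way, $W$ contains an open ball of radius $1/2$.

\head{The coefficients as integrals}

By a {\it weight} we mean a non-zero Lipschitz function $\varphi$ that is $C^1$ on $(1/2,3/4)$ and vanishes elsewhere. For any compact $S$ put
$$\theta(\varphi)=\int_{\R^d}\varphi(\delta(x))\,dx=\int\varphi(r)\,dV(r).$$
The Gram matrix of $1,r,\ldots,r^{d-1}$ with respect to $(r-1/2)_+(3/4-r)_+\,dr$ is invertible. Hence there are polynomials $p_j$ of degree less than $d$ such that the weights $\varphi_j(r)=(r-1/2)_+(3/4-r)_+\,p_j(r)$ satisfy
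$$\int\varphi_j(r)\,i\,r^{i-1}\,dr=\ind\{i=j\},\qquad 1\leq i,j\leq d.$$
Under (\ref{pv}) we then have
\begin{equation}\label{coef}
\theta_j=\theta(\varphi_j),\qquad j=1,\ldots,d.
\end{equation}
This is our only use of polynomial volume, and the upper bounds will be stated for $\theta(\varphi)$.

From now on $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, $A$, $R$, $\varphi$ and, where relevant, $\varepsilon$. The sample size is assumed to exceed a constant of the same kind.

\head{Which readings are informative about a given point?}

A reading at $y$ gives the bound $\delta(x)\leq\delta(y)+|x-y|$. For $x$ in the shell $Z=\{1/4\leq\delta<3/4\}$, the nearby positions at which this bound is accurate to within $t$ form the set
$$E(x,t)=\{y\in B(x,1/8):\ \delta(y)+|x-y|\leq\delta(x)+t\}.$$
For a general 1-Lipschitz function this set may have volume of order $t^d$. For a distance function it is much larger, because the bound is exact along the whole segment from $x$ to a nearest point.

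\begin{lemma}\label{tubes}
For every non-empty compact $S$ and $0<t\leq1$, with constants depending only on $d$,
\begin{itemize}
\item[(a)] $\mu(E(x,t)\cap W)\geq c\,t^{(d-1)/2}$ for all $x\in Z$;
\item[(b)] $\mu\{x\in Z:y\in E(x,t)\}\leq C\,t^{(d-1)/2}$ for all $y\in\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $p\in S$ be nearest to $x$, and put $r=\delta(x)$, $u=(p-x)/r$. Consider the cylinder of points
$$y=x+su+w,\qquad 1/32\leq s\leq1/16,\quad w\perp u,\quad |w|\leq\sqrt t/32.$$
From $\sqrt{a^2+b^2}\leq a+b^2/(2a)$ and $r-s\geq3/16$ we get
$$|x-y|\leq s+16|w|^2<1/8,\qquad \delta(y)\leq|y-p|\leq r-s+3|w|^2<r.$$
Thus $\delta(y)+|x-y|\leq r+19|w|^2\leq r+t$, so $y\in E(x,t)$. Also $1/8\leq\delta(y)<1$, so $y\in W$. The cylinder has volume $c\,t^{(d-1)/2}$.

(b) We may assume that the set is not empty, so that $\rho=\delta(y)\geq1/8$. Let $q\in S$ be nearest to $y$ and put $u=(y-q)/\rho$. Take $x$ in the set and write $x-y=z=su+w$ with $w\perp u$. Then $|z|\leq1/8\leq\rho$ and $\delta(x)\leq|x-q|=|\rho u+z|$. Therefore
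$$t\geq\rho+|z|-|\rho u+z|=\frac{2\rho(|z|-s)}{\rho+|z|+|\rho u+z|}\geq\frac{|z|-s}{2}.$$
It follows that $|w|^2=(|z|-s)(|z|+s)\leq t/2$. So $x$ lies in a cylinder of length $1/4$ and radius $\sqrt t$ that depends only on $y$ and $q$.
\end{proof}

\head{The envelope and its error}

Combining the first $k$ readings, define
\begin{equation}\label{env}
U_k(x)=\min\Big(\frac34,\ \min\big\{D_i+|x-X_i|:\ i\leq k,\ |x-X_i|\leq1/8\big\}\Big),
\end{equation}
with $\min\emptyset=\infty$. On $Z$, the error $e_k=U_k-\delta$ takes values in $[0,1/2]$. The plug-in estimator of $\theta(\varphi)$ is
$$I_k=\int_{\R^d}\varphi(U_k(x))\,dx.$$

\begin{proposition}\label{prop}
Let $S\in{\mathcal C}(A)$, and let $P$ be the law of $X_1$ in either model.
\begin{itemize}
\item[(a)] Outside $Z$ we have $\varphi(U_k)=\varphi(\delta)=0$.
\item[(b)] For $x\in Z$ and $0<t<3/4-\delta(x)$,
$$\Prob\{e_k(x)>t\}=\big(1-P(E(x,t))\big)^k\leq\exp\big(-ck\,t^{(d-1)/2}\big),$$
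and for larger $t$ the probability is zero. Consequently $\E\,e_k(x)^p\leq Ck^{-2p/(d-1)}$ for $p=2,3$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $\delta(x)\geq3/4$, then $U_k(x)=3/4$. Suppose $\delta(x)<1/4$. If no $X_i$, $i\leq k$, lies in $B(x,1/8)$, again $U_k(x)=3/4$. Otherwise $U_k(x)\leq\delta(x)+2/8<1/2$.

(b) In the stated range, $e_k(x)>t$ exactly when none of $X_1,\ldots,X_k$ falls in $E(x,t)$. Now use Lemma \ref{tubes}(a) and the fact that $P\geq c\mu$ on $W$. The moment bounds follow by integrating the tail.
\end{proof}

\section{Statistical results: estimation from uniform positions}

\head{The case of an arbitrary compact set}

We compute $I_k$ from half of the sample and estimate its error from the other half. Since $W$ and its volume are unknown, the second step is carried out on an observable part of $W$. Put $k=\lfloor n/2\rfloor$ and
$$G=\bigcup\big\{B(X_i,1/16):\ i\leq k,\ 1/8\leq D_i\leq7/8\big\}\subset W.$$
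Let $J=\{i>k:X_i\in G\}$ and let $N$ be its cardinality. For $i\in J$ put $\xi_i=\varphi(D_i)-\varphi(U_k(X_i))$, and denote the mean of these residuals by $\bar\xi$. The estimator and its standard error $s_n$ are given by
\begin{equation}\label{est}
\hat\theta_n=I_k+\mu(G)\,\bar\xi,\qquad s_n^2=\frac{\mu(G)^2}{N^2}\sum_{i\in J}(\xi_i-\bar\xi)^2.
\end{equation}
Quotients with zero denominator are set to zero. Neither $A$ nor $R$ enters the definition.

\begin{theorem}\label{main}
In the uniform model, for every $S\in{\mathcal C}(A)$:
\begin{itemize}
\item[(a)] $|\E\hat\theta_n-\theta(\varphi)|\leq Ce^{-cn}$, and
$$\E\big(\hat\theta_n-\theta(\varphi)\big)^2\leq Cn^{-1-4/(d-1)},\qquad \E s_n^2\leq Cn^{-1-4/(d-1)}.$$
\item[(b)] If $\Phi$ is the standard normal distribution function,
$$\sup_z\Big|\Prob\Big\{\frac{\hat\theta_n-\theta(\varphi)}{s_n}\leq z\Big\}-\Phi(z)\Big|\leq\frac C{\sqrt n}.$$
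\end{itemize}
In particular, under (\ref{pv}) these conclusions apply to each of $\theta_1=L_0,\theta_2,\ldots,\theta_d$.
\end{theorem}

\begin{proof}
(a) Let $Z'=\{1/4\leq\delta\leq13/16\}\supset Z$. Choose a maximal family of points $z_l\in Z'$ with mutual distances greater than $1/32$. The balls $B(z_l,1/64)$ are disjoint and lie in $W$, so there are at most $C$ of them. The balls $B(z_l,1/32)$ cover $Z'$ and each has probability at least $c$. If each of them contains some $X_i$ with $i\leq k$, then $Z'\subset G$. Hence $\Prob\{Z'\not\subset G\}\leq Ce^{-cn}$.

When $Z'\subset G$, we have $\mu(G)\geq c$ by (\ref{ball}). Given the first $k$ observations, $N$ is then binomial with $n-k$ trials and success probability at least $c$. So, for a suitable constant $c_0>0$, the event
$$\Omega=\{Z'\subset G,\ N\geq c_0n\}$$
has probability at least $1-Ce^{-cn}$. Since $|\hat\theta_n|$, $|\theta(\varphi)|$ and $s_n$ are always bounded by $C$, the complement of $\Omega$ contributes at most $Ce^{-cn}$ to each expectation in (a).

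Let ${\mathcal F}$ be the $\sigma$-field generated by $X_1,\ldots,X_k$ and $J$. Given ${\mathcal F}$, the $X_i$ with $i\in J$ are iid uniform on $G$. On $\Omega$, Proposition \ref{prop}(a) gives
$$\E(\hat\theta_n\,|\,{\mathcal F})=I_k+\int_G\big(\varphi(\delta)-\varphi(U_k)\big)\,d\mu=\theta(\varphi).$$
This proves the bound on the bias. Let $\sigma^2$ be the conditional variance of one residual. Since $\varphi$ is Lipschitz, on $\Omega$ we have
\begin{equation}\label{var}
\E(s_n^2\,|\,{\mathcal F})\leq{\rm Var}(\hat\theta_n\,|\,{\mathcal F})=\frac{\mu(G)^2\sigma^2}{N}\leq\frac Cn\int_Ze_k^2\,d\mu.
\end{equation}
Taking expectations and using Proposition \ref{prop}(b) proves (a).

(b) Put $\tau=k^{-2/(d-1)}$. We first show that $\sigma\geq c\tau$ with high probability. Fix an interval $[\alpha,\alpha+3\eta]\subset(1/2,3/4)$ on which $|\varphi'|\geq c$. By (\ref{ball}), there is a ball $B_*$ of radius $\eta$ on which $\alpha\leq\delta\leq\alpha+2\eta$.

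If $x\in B_*$ and $e_k(x)\leq t\leq\eta$, then $X_i\in E(x,t)$ for some $i\leq k$. Lemma \ref{tubes}(b) therefore gives, for every sample,
$$\mu\{x\in B_*:e_k(x)\leq c_1\tau\}\leq Ck(c_1\tau)^{(d-1)/2}\leq\mu(B_*)/3,$$
provided that the constant $c_1$ is small enough. Let $\Omega'$ be the part of $\Omega$ on which also $\mu\{x\in B_*:e_k(x)>\eta\}\leq\mu(B_*)/3$. By Proposition \ref{prop}(b) and Markov's inequality, $\Prob(\Omega')\geq1-Ce^{-cn}$.

On $\Omega'$, we have $|\varphi(\delta)-\varphi(U_k)|\geq c\tau$ on at least a third of $B_*$. The same function vanishes on $\{3/4\leq\delta\leq13/16\}$. Both sets lie in $G$ and have volume at least $c$, so $\sigma\geq c\tau$.

We now use the theorem of Bentkus and G\"otze (1996). For $N$ iid centered variables with variance $\sigma^2>0$ and third absolute moment $\beta_3$, it bounds the uniform distance between $\Phi$ and the distribution function of Student's statistic by an absolute constant times $\beta_3\sigma^{-3}N^{-1/2}$. Applied conditionally on ${\mathcal F}$, on $\Omega'$, it gives the bound
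$$Cn^{-1/2}\tau^{-3}\int_Ze_k^3\,d\mu.$$
By Proposition \ref{prop}(b), the expectation of this quantity is at most $Cn^{-1/2}$. The last assertion of the theorem follows from (\ref{coef}).
\end{proof}

Thus the infinite expectation disappears once the positions are used: $\hat\theta_n$ is bounded and its bias is exponentially small. The intervals $\hat\theta_n\pm z s_n$ have asymptotically the nominal level, uniformly on ${\mathcal C}(A)$. The Euler characteristic need not be known in advance. If $S$ has reach at least 1, it is recovered with probability tending to one by rounding the estimate of $\theta_d/\omega_d$.

\head{The case of an $m$-dimensional manifold}

When $S$ has codimension greater than one, a whole normal disc shares the same nearest point, whereas (\ref{env}) uses just one segment of it. To use the rest, consider the polyhedra (power cells)
$$\Pi_i=\big\{q\in\R^d:\ |X_i-q|^2-D_i^2\leq|X_l-q|^2-D_l^2\ \mbox{ for all }l\leq k\big\},\qquad i\leq k.$$
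Any point $q\in S$ nearest to $X_i$ lies in $\Pi_i$, since the left-hand side is then zero and the right-hand side is non-negative. For this $q$ we have $\delta(x)^2\leq|x-q|^2=D_i^2+|x-q|^2-|X_i-q|^2$. Hence
$$H_k(x)=\min_{i\leq k}\Big(\sup_{q\in\Pi_i}\big[D_i^2+|x-q|^2-|X_i-q|^2\big]\Big)^{1/2}$$
is an upper bound for $\delta(x)$, possibly infinite. Each supremum is a linear program.

\begin{lemma}\label{power}
If $S\in{\mathcal M}_m(A)$, $x\in Z$ and $0<t\leq1$, then
$$\Prob\{H_k(x)-\delta(x)>t\}\leq(d+2)\exp(-ck\,t^{m/2}).$$
\end{lemma}

\begin{proof}
Let $p\in S$ be nearest to $x$, so that $x-p$ is normal to $S$ at $p$. Put
$$f(y)=|y-p|^2-\delta(y)^2=\max_{q\in S}\big(2\langle y-p,q-p\rangle-|q-p|^2\big)\geq0.$$
As the reach is at least 1, for $q\in S$ the distance from $q-p$ to the tangent space at $p$ is at most $|q-p|^2/2$ (Federer, 1959, Theorem 4.18). So if $a$ is tangent, $b$ is normal and $|b|\leq1/2$,
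$$f(p+a+b)\leq\max_{s\geq0}\big(2|a|s-s^2/2\big)=2|a|^2.$$
Let $L$ be the linear map that multiplies tangent vectors by $\sqrt t$ and fixes normal vectors. Then $0\leq f\leq t/2$ on the ellipsoid $p+L(B(0,1/2))$. Apart from its intersection with the null set $S$, this ellipsoid lies in $W$.

Take small balls $B_0,B_1,\ldots,B_{d+1}\subset B(0,1/2)$ around the center and the vertices of a regular simplex centered at the origin. The balls and a number $\kappa\in(0,1)$ can be chosen, depending only on $d$, so that
$$z_0+\kappa(z_0-z)\in{\rm conv}\{z_1,\ldots,z_{d+1}\}\quad\mbox{whenever }z_l\in B_l\mbox{ and }|z|\leq1.$$
Since $\det L=t^{m/2}$, with probability at least $1-(d+2)\exp(-ck\,t^{m/2})$ each set $p+L(B_l)$ contains a point $Y_l\in\{X_1,\ldots,X_k\}$. Assume that this happens. Taking $z=x-p=L^{-1}(x-p)$, we get
\begin{equation}\label{conv}
Y_0+\kappa(Y_0-x)\in{\rm conv}\{Y_1,\ldots,Y_{d+1}\}.
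\end{equation}
For $q$ in the power cell of $Y_0$, consider the affine function
$$g(y)=|y-p|^2-|y-q|^2+|Y_0-q|^2-\delta(Y_0)^2.$$
We have $g(Y_0)=f(Y_0)\geq0$ and, by the definition of the cell, $g(Y_l)\leq f(Y_l)\leq t/2$. So (\ref{conv}) gives $(1+\kappa)g(Y_0)-\kappa g(x)\leq t/2$, and therefore
$$\delta(Y_0)^2+|x-q|^2-|Y_0-q|^2-\delta(x)^2=-g(x)\leq t/(2\kappa).$$
Thus $H_k(x)^2-\delta(x)^2\leq t/(2\kappa)$. As $H_k(x)+\delta(x)\geq1/2$, it follows that $H_k(x)-\delta(x)\leq t/\kappa$. Replacing $t$ by $\kappa t$ ends the proof.
\end{proof}

Put $U_k^*(x)=\min(U_k(x),H_k(x))$ if some $X_i$, $i\leq k$, lies in $B(x,1/8)$, and $U_k^*(x)=3/4$ otherwise. Let $\hat\theta_n^*$ be the estimator (\ref{est}), with $U_k^*$ replacing $U_k$ in both $I_k$ and the residuals. It does not depend on $m$.

\begin{theorem}\label{manifold}
In the uniform model, $\E(\hat\theta_n^*-\theta(\varphi))^2\leq Cn^{-1-4/(d-1)}$ for every $S\in{\mathcal C}(A)$. If $S\in{\mathcal M}_m(A)$, then
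$$\E\big(\hat\theta_n^*-\theta(\varphi)\big)^2\leq Cn^{-1-4/m}.$$
In particular, ${\mathcal H}^m(S)$ and all the total curvatures of $S\in{\mathcal M}_m(A)$ are estimated at rate $n^{-1/2-2/m}$.
\end{theorem}

\begin{proof}
Proposition \ref{prop}(a) holds for $U_k^*$, with the same proof. Hence the proof of Theorem \ref{main}(a) applies up to (\ref{var}), with $e_k^*=U_k^*-\delta$ in place of $e_k$. On $Z$ we have $0\leq e_k^*\leq e_k$, which gives the first bound.

For $x\in Z$ the ball $B(x,1/8)$ lies in $W$, so it misses $X_1,\ldots,X_k$ with probability at most $e^{-ck}$. If $S\in{\mathcal M}_m(A)$, Lemma \ref{power} then yields $\Prob\{e_k^*(x)>t\}\leq C\exp(-ck\,t^{m/2})$ for $0<t\leq1$. Thus $\E\,e_k^*(x)^2\leq Ck^{-4/m}$, and the second bound follows.
\end{proof}

\section{Contaminated positions and how to correct for them}

The correction in (\ref{est}) relies on uniformity. The plug-in estimator $I_k$ does not, and its error is $O(k^{-2/(d-1)})$ in both models. The next result shows that its random fluctuation is much smaller than this, and that its bias is a mixture of geometric sequences in $k$.

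\begin{proposition}\label{plug}
In the contaminated model, for $S\in{\mathcal C}(A)$ and $k\geq2$, we have ${\rm Var}(I_k)\leq Ck^{-1-4/(d-1)}$ and
\begin{equation}\label{bias}
\E I_k-\theta(\varphi)=\int_Z\int_0^{3/4-\delta(x)}\varphi'(\delta(x)+t)\,\big(1-P(E(x,t))\big)^k\,dt\,dx.
\end{equation}
\end{proposition}

\begin{proof}
On $Z$ write $\varphi(U_k)-\varphi(\delta)=\int_0^{3/4-\delta}\varphi'(\delta+t)\,\ind\{e_k>t\}\,dt$. Then (\ref{bias}) follows from Proposition \ref{prop}.

If $e_k(x)\leq t<e_{k-1}(x)$, then $X_k\in E(x,t)$. Hence
$$|I_k-I_{k-1}|\leq C\int_Z(e_{k-1}-e_k)\,d\mu\leq C\int_0^1\!\int_Z\ind\{X_k\in E(x,t)\}\,\ind\{e_{k-1}(x)>t\}\,dx\,dt.$$
Condition on $X_k$ and apply Minkowski's integral inequality. By Proposition \ref{prop}(b) and Lemma \ref{tubes}(b),
$$\big(\E(I_k-I_{k-1})^2\big)^{1/2}\leq C\int_0^1t^{(d-1)/2}\exp\big(-ck\,t^{(d-1)/2}\big)\,dt\leq Ck^{-1-2/(d-1)}.$$
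Since $I_k$ is symmetric in the observations, the Efron--Stein inequality (Boucheron {\it et al.}, 2013, Theorem 3.1) gives ${\rm Var}(I_k)\leq k\,\E(I_k-I_{k-1})^2$.
\end{proof}

We can therefore trade variance for bias by extrapolating in $k$. Let $\ell=\lceil(\log n)/20\rceil$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and define coefficients $a_j$ by
$$F(z)=\frac{1-T_\ell(z)}{\ell^2(1-z)},\qquad F(z)^3=\sum_{j=0}^{3\ell-3}a_jz^j.$$
With $k=\lfloor n/2\rfloor$ and $b=\lfloor n/(6\ell)\rfloor$, put
$$\tilde\theta_n=\sum_{j=0}^{3\ell-3}a_j\,I_{k+jb}.$$
This estimator uses at most $n$ observations and does not depend on $\varepsilon$.

\begin{theorem}\label{robust}
In the contaminated model, for every $S\in{\mathcal C}(A)$ and every $Q$,
$$\E\big(\tilde\theta_n-\theta(\varphi)\big)^2\leq C(n\log n)^{-4/(d-1)}.$$
\end{theorem}

\begin{proof}
We have $F(\cos\alpha)=\sin^2(\ell\alpha/2)/(\ell^2\sin^2(\alpha/2))$. So $\sum_j a_j=F(1)^3=1$, and
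$$0\leq F(z)\leq\min\Big(1,\frac2{\ell^2(1-z)}\Big),\qquad0\leq z\leq1.$$
By the three-term recurrence, the absolute values of the coefficients of $T_\ell$ add up to at most $3^\ell$. The $\ell$ coefficients of $\ell^2F$ are partial sums of those of $1-T_\ell$. Hence $\sum_j|a_j|\leq(1+3^\ell)^3\leq64^\ell\leq64n^{1/4}$. By Proposition \ref{plug}, the standard deviation of $\tilde\theta_n$ is at most $Cn^{-1/4-2/(d-1)}$, which is negligible.

The bias is given by (\ref{bias}), with $(1-u)^k$, $u=P(E(x,t))$, replaced by
$$\Psi(u)=(1-u)^kF\big((1-u)^b\big)^3\in[0,1].$$
If $bu\leq1$, then $1-(1-u)^b\geq bu/2$, so $F((1-u)^b)\leq C/(n\ell u)$. If $bu>1$, then $F((1-u)^b)\leq4/\ell^2$, while $(1-u)^k\leq C(nu)^{-3}$. In both cases $\Psi(u)\leq C(n\ell u)^{-3}$. Since $u\geq c\,t^{(d-1)/2}$ and $3(d-1)/2>1$, the absolute value of the bias is at most
$$C\int_0^1\min\Big(1,\big(n\ell\,t^{(d-1)/2}\big)^{-3}\Big)\,dt\leq C(n\ell)^{-2/(d-1)}.$$
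This proves the theorem.
\end{proof}

\section{Optimality results}

Assume now that $A\geq\mu(B(0,R+3))$. We consider two problems at the same time:
\begin{itemize}
\item[(i)] ${\mathcal S}$ is the class of smooth convex bodies in ${\mathcal C}(A)$, $m=d-1$, and the target is $\theta=\theta_j$ for some $1\leq j\leq d-1$;
\item[(ii)] ${\mathcal S}={\mathcal M}_m(A)$ for some $1\leq m\leq d-1$, and the target is $\theta={\mathcal H}^m(S)$.
\end{itemize}

\head{A family of perturbed balls}

A bump of width $h$ on a sphere can have height of order $h^2$, and it affects only the readings taken in a cone of aperture $h$. The next lemma makes this precise. The facts on convex bodies used in its proof are in Schneider (2014, Sections 2.5, 3.2, 5.1 and 5.3).

\begin{lemma}\label{family}
Fix $\gamma>0$. For every large $K$ there are disjoint Borel sets $\Lambda_1,\ldots,\Lambda_K\subset\R^d$ and sets $S_\beta\in{\mathcal S}$, $\beta\in\{0,1\}^K$, with distance functions $\delta_\beta$ and bands $W_\beta$, such that:
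\begin{itemize}
\item[(a)] on $\Lambda_l$ the function $\delta_\beta$ depends only on $\beta_l$, and outside $\bigcup_l\Lambda_l$ it does not depend on $\beta$;
\item[(b)] $\mu(W_\beta\cap\Lambda_l)=v(\beta_l)$, where $v(0),v(1)\leq\gamma/K$;
\item[(c)] $\theta(S_\beta)=\theta(S_0)+\Delta\sum_l\beta_l$, where $\Delta\geq c_\gamma K^{-1-2/m}$ and $c_\gamma>0$ does not depend on $K$.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $\R^{m+1}$ as a subspace of $\R^d$, with unit ball $B$, and let $x'$ be the projection of $x$ on it. On $\partial B$ choose disjoint open caps $\Gamma_1,\ldots,\Gamma_K$ of angular radius $h=c'K^{-1/m}$. Let $\Lambda_l=\{x:x'\neq0,\ x'/|x'|\in\Gamma_l\}$. If $c'=c'(\gamma)$ is small enough, then $\mu(\Lambda_l\cap B(0,R+3))\leq\gamma/K$.

By rescaling a fixed bump function, we find congruent $C^\infty$ functions $\psi_l:\partial B\to[0,1]$, with compact support in $\Gamma_l$, such that $\int\psi_l\geq ch^{m+2}$ and the eigenvalues of $\nabla^2\psi_l+\psi_l\,{\rm Id}$ lie in $[-1,1]$. Then $h_\beta=2+\sum_l\beta_l\psi_l$ is the support function of a smooth convex body $C_\beta\subset3B$ with principal radii of curvature in $[1,3]$. By Blaschke's rolling theorem a unit ball rolls freely inside $C_\beta$, so $\partial C_\beta$ has reach at least 1. We take $S_\beta=C_\beta$ in case (i) and $S_\beta=\partial C_\beta$ in case (ii). As $W_\beta\subset B(0,R+3)$, we have $S_\beta\in{\mathcal S}$.

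The signed distance from $x'$ to $\partial C_\beta$ is
$$s_\beta(x')=\max_{u\in\partial B}\big(\langle x',u\rangle-h_\beta(u)\big).$$
It determines $\delta_\beta(x)$, which equals $\max(s_\beta(x),0)$ in case (i) and $(s_\beta(x')^2+|x-x'|^2)^{1/2}$ in case (ii). If $x\notin\bigcup_l\Lambda_l$, then $s_\beta(x')=|x'|-2$. If $x\in\Lambda_l$ and $u\notin\Gamma_l$, a shortest arc from $u$ to $x'/|x'|$ meets $\partial\Gamma_l$ at a point $\bar u$ with $\langle x',\bar u\rangle\geq\langle x',u\rangle$ and $h_\beta(\bar u)=2\leq h_\beta(u)$. So the maximum is attained in the closure of $\Gamma_l$. This proves (a), and (b) follows by congruence.

In both cases $\theta(S_\beta)$ is a fixed positive multiple of a mixed volume ${\mathcal V}(C_\beta[i],B[m+1-i])$ with $1\leq i\leq m$. This is proportional to the integral over $\partial B$ of the $i$-th elementary symmetric function of the principal radii. The bumps are congruent and have disjoint supports, so each adds the same amount $\Delta$ to $\theta$. Let $C'\supset2B$ be the body with the single bump $\psi_1$. By monotonicity of mixed volumes,
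$${\mathcal V}(C'[i],B[m+1-i])\geq2^{i-1}{\mathcal V}(C',B[m])=2^i\omega_{m+1}+\frac{2^{i-1}}{m+1}\int\psi_1.$$
The first term on the right is the value for $2B$. Hence $\Delta\geq ch^{m+2}$.
\end{proof}

\head{The lower bounds}

\begin{theorem}\label{lower}
In cases (i) and (ii), every estimator $\check\theta_n$ based on the pairs $(X_i,D_i)$, $i\leq n$, satisfies the following for all large $n$.
\begin{itemize}
\item[(a)] In the uniform model,
$$\sup_{S\in{\mathcal S}}\Prob\big\{|\check\theta_n-\theta|\geq c\,n^{-1/2-2/m}\big\}\geq1/3.$$
This remains true if the $X_i$ are chosen in $\R^d$ by any sequential, possibly randomized, rule.
\item[(b)] In the contaminated model,
$$\sup_{S\in{\mathcal S},\,Q}\Prob\big\{|\check\theta_n-\theta|\geq c\,(n\log n)^{-2/m}\big\}\geq1/3.$$
\end{itemize}
\end{theorem}

\begin{proof}
Put $a=2^{-d}\omega_d\leq\mu(W_\beta)$ and $\lambda=2n/a$. Given $\beta$ and numbers $w_1,\ldots,w_K\geq1$, let $f$ equal $w_l$ on $W_\beta\cap\Lambda_l$, $1$ on the rest of $W_\beta$, and $0$ elsewhere. Suppose that we observe a Poisson process of intensity $\lambda f$, together with the distances of its points to $S_\beta$.

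The expected number of points is at least $2n$. So with probability $1-o(1)$, uniformly in $(\beta,w)$, we can pick $n$ of them at random, and these form an iid sample with density $f/\int f$. It is thus enough to work in the Poisson experiment. We will draw the pairs $(\beta_l,w_l)$ independently. By Lemma \ref{family}(a), the triples formed by $\beta_l$, $w_l$ and the data in $\Lambda_l$ are then independent. The remaining data are independent of these triples and have a fixed law.

(a) Take $\gamma=1$, $K=n$, all $w_l=1$, and let the $\beta_l$ be fair bits. Given $\beta_l$, the set $\Lambda_l$ contains no point with probability $e^{-\lambda v(\beta_l)}\geq e^{-2/a}$. Hence, with probability $1-o(1)$, at least $cn$ of the $\Lambda_l$ contain no point. Given the data and all the other bits, the bits of these sets are iid with success probability
$$\frac{e^{-\lambda v(1)}}{e^{-\lambda v(0)}+e^{-\lambda v(1)}}\in[c,1-c].$$
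Their sum is binomial, with all its atoms at most $C/\sqrt n$. By Lemma \ref{family}(c),
$$\Prob\{|\check\theta_n-\theta|<c_2\Delta\sqrt n\}\leq(2c_2\sqrt n+1)\,C/\sqrt n+o(1)\leq1/2$$
for a small constant $c_2$ and large $n$. Since $\Delta\sqrt n\geq cn^{-1/2-2/m}$, the first claim follows.

For a sequential rule no Poisson process is needed. Take $K=2n$, and reveal $\beta_l$ whenever a reading is made in $\Lambda_l$. After $n$ readings at least $n$ bits are unrevealed, and these are conditionally iid and fair. The same bound on the atoms applies.

(b) Let now $\ell=\lceil\log n\rceil$ and $M=1+16\ell^2$. No polynomial $p$ of degree less than $\ell$ satisfies $|p(w)-1/w|<1/8$ on $[1,M]$. Indeed, Markov's inequality for polynomials would give $|p'|\leq2\ell^2(9/8)/(M-1)=9/64$, whereas $p(1)-p(2)>1/4$. By the Hahn--Banach and Riesz theorems, some signed measure of total variation 1 on $[1,M]$ annihilates these polynomials and gives $1/w$ an integral of at least $1/8$. Dividing it by $w$, we get a signed measure $\nu=\nu^+-\nu^-$ such that
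\begin{equation}\label{mom}
\int d\nu\geq\frac18,\qquad\int w\,d|\nu|=1,\qquad\int w^s\,d\nu=0\quad(1\leq s\leq\ell).
\end{equation}
Its total variation $\|\nu\|$ lies in $[1/8,1]$.

Under the first prior, $(\beta_l,w_l)$ has law $\nu^+/\|\nu\|$ on $\{1\}\times[1,M]$ and $\nu^-/\|\nu\|$ on $\{0\}\times[1,M]$. Under the second prior, $\nu^+$ and $\nu^-$ are interchanged. The two means of $\beta_l$ differ by at least $1/8$, and $\E w_l\leq8$ under both priors. Take $\gamma=\varepsilon a/9$ and $K=200n\ell$.

As $M^2=o(K)$, Chebyshev's inequality gives $\sum_l w_l\leq9K$ with probability $1-o(1)$. On that event $\int f\leq\mu(W_\beta)+\varepsilon a\leq\mu(W_\beta)/(1-\varepsilon)$. So $f/\int f\geq(1-\varepsilon)/\mu(W_\beta)$ on $W_\beta$, and this density belongs to the contaminated model. Also, $\sum_l\beta_l$ is within $K/32$ of its mean with probability $1-o(1)$. The two priors therefore concentrate $\theta$ on intervals separated by at least $\Delta K/16\geq c(n\log n)^{-2/m}$.

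It remains to show that the data cannot distinguish the priors. Let $\pi_i(u)=e^{-u}u^i/i!$. Given $\beta_l$ and the number of points in $\Lambda_l$, the law of the data in $\Lambda_l$ does not depend on $w_l$. If that number is zero, it does not depend on $\beta_l$ either. The total variation distance between the two marginal laws of these data is thus at most
\begin{equation}\label{tv}
\frac1{\|\nu\|}\sum_{j=0}^1\ \sum_{i\geq1}\Big|\int\pi_i\big(\lambda v(j)w\big)\,d\nu(w)\Big|.
\end{equation}
Expand $\pi_i(u)=\sum_{s\geq i}(-1)^{s-i}u^s/(i!\,(s-i)!)$. For $i\geq1$ there is no constant term, so by (\ref{mom}) all terms with $s\leq\ell$ integrate to zero. Moreover $\lambda v(j)w\leq\lambda\gamma M/K\leq\ell/50$. Hence (\ref{tv}) is at most
$$2\sum_{s>\ell}\frac{(\ell/25)^s}{s!}\leq2\sum_{s>\ell}\Big(\frac e{25}\Big)^s\leq2\sum_{s>\ell}e^{-2s}\leq n^{-2}.$$
The two laws of the full data are then within $K/n^2=o(1)$ in total variation. So any test between the priors errs with probability at least $1/2-o(1)$ under one of them. Apply this to the test that chooses the interval nearer to $\check\theta_n$.
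\end{proof}

Convex bodies satisfy (\ref{pv}). Therefore Theorems \ref{main}, \ref{robust} and \ref{lower} give the minimax rates for $\theta_1,\ldots,\theta_{d-1}$, in both models, on every class between the smooth convex bodies in ${\mathcal C}(A)$ and all the sets of polynomial volume in ${\mathcal C}(A)$. Theorems \ref{manifold} and \ref{lower} give the minimax rate for the volume of a manifold in the uniform model.

\section{Some final remarks}

The negative statements about distances alone, in the table of Section 1, are elementary. If $S$ is a ball of radius $\rho$, the density $f_\rho$ of $D_1$ is proportional to $(\rho+r)^{d-1}$ on $(0,R]$. This is a regular one-parameter family, so the rate $n^{-1/2}$ cannot be improved. If $\rho'$ is close to $\rho$, then $f_{\rho'}\geq(1-\varepsilon)f_\rho$. The distances to one ball are then distributed as contaminated distances to the other, and $L_0$ is not identifiable.

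Our rates count readings. The integrals $I_k$ and $\mu(G)$ involve only known functions, but we have not studied the cost of evaluating them, nor tried to optimize the weights or the constants. We have also assumed that the distances are exact and that an interval on which $V$ is a polynomial is known.

Two rates are not settled here. For $\theta_d$, which is constant on convex bodies, we have only upper bounds. For manifolds of codimension greater than one in the contaminated model, there is a gap between the upper bound $(n\log n)^{-2/(d-1)}$ and the lower bound $(n\log n)^{-2/m}$. The estimate in Lemma \ref{power} combines several readings, so formula (\ref{bias}) does not apply to it.

\section*{References}

\begin{list}{}{\leftmargin .5cm\itemindent -.5cm\itemsep 0pt}

\item {\sc Arias-Castro, E., Pateiro-L\'opez, B.} and {\sc Rodr\'{\i}guez-Casal, A.} (2019). Minimax estimation of the volume of a set under the rolling ball condition. {\it J. Amer. Statist. Assoc.} {\bf 114}, 1162--1173.

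\item {\sc Bakhvalov, N.S.} (1959). On the approximate calculation of multiple integrals. English translation in {\it J. Complexity} {\bf 31} (2015), 502--516.

\item {\sc Bentkus, V.} and {\sc G\"otze, F.} (1996). The Berry--Esseen bound for Student's statistic. {\it Ann. Probab.} {\bf 24}, 491--503.

\item {\sc Berrendero, J.R., Cholaquidis, A., Cuevas, A.} and {\sc Fraiman, R.} (2014). A geometrically motivated parametric model in manifold estimation. arXiv:1411.3145.

\item {\sc Boucheron, S., Lugosi, G.} and {\sc Massart, P.} (2013). {\it Concentration Inequalities}. Oxford University Press.

\item {\sc Chen, L., Mupparaju, S., Batty, C., Sell\'an, S.} and {\sc Stein, O.} (2026). Refining and repairing signed distance data with global consistency. arXiv:2605.01919.

\item {\sc Cholaquidis, A.} (2026). Curved reentrant corners and polynomial parallel volume. arXiv:2607.24487.

\item {\sc Cholaquidis, A., Cuevas, A.} and {\sc Moreno, L.} (2023). On the notion of polynomial reach: a statistical application. arXiv:2307.00373.

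\item {\sc Cuevas, A.} and {\sc Pateiro-L\'opez, B.} (2018). Polynomial volume estimation and its applications. {\it J. Statist. Plann. Inference} {\bf 196}, 174--184.

\item {\sc Federer, H.} (1959). Curvature measures. {\it Trans. Amer. Math. Soc.} {\bf 93}, 418--491.

\item {\sc Heveling, M., Hug, D.} and {\sc Last, G.} (2004). Does polynomial parallel volume imply convexity? {\it Math. Ann.} {\bf 328}, 469--479.

\item {\sc Kohlbrenner, M.} and {\sc Alexa, M.} (2025). Isosurface extraction for signed distance functions using power diagrams. {\it Comput. Graph. Forum} {\bf 44}.

\item {\sc Leluc, R., Portier, F., Segers, J.} and {\sc Zhuman, A.} (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.

\item {\sc McShane, E.J.} (1934). Extension of range of functions. {\it Bull. Amer. Math. Soc.} {\bf 40}, 837--842.

\item {\sc Schneider, R.} (2014). {\it Convex Bodies: The Brunn--Minkowski Theory} (2nd edition). Cambridge University Press.

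\item {\sc Sell\'an, S., Batty, C.} and {\sc Stein, O.} (2023). Reach for the spheres: tangency-aware surface reconstruction of SDFs. {\it SIGGRAPH Asia 2023 Conference Papers}.

\item {\sc Wu, Y.} and {\sc Yang, P.} (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} {\bf 47}, 857--883.

\end{list}

\end{document}
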